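# Minimax Regret of Online Assortment Selection under the Nested Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested logit model describes how customers choose among products that fall into groups of close substitutes. We study the bandit problem of learning a revenue-maximizing assortment over $T$ rounds, with $M$ nests of at most $N$ items each. The known regret bounds, $\widetilde O(\sqrt{MNT})$ and $\Omega(\sqrt{MT})$, leave open whether the regret must grow with $N$. We show that the answer depends on the dissimilarity parameters of the nests. If these are at least $\gamma\in[0,1/2]$, the minimax regret is
$$\sqrt{MT\,\min\{N,\ 1/\gamma,\ (T/M)^{1/3}\}},$$
up to factors logarithmic in $T$. The upper bound is attained by a polynomial-time stochastic root-finding scheme that knows neither $\gamma$ nor any bound on the preference weights. The lower bound holds even if the dissimilarity parameters are known.

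## 1 Introduction

In online assortment selection, a seller offers a set of items to each arriving customer and observes which item, if any, is bought. The seller has to learn the customers' preferences while earning revenue. Most of the theory concerns the multinomial logit (MNL) model [1, 12]. When every assortment is allowed, the minimax regret under MNL is $\Theta(\sqrt T)$, regardless of the number of items [5].

MNL cannot express that some items are closer substitutes than others. The nested logit model [11] does so by grouping items into nests, each with a dissimilarity parameter $\gamma_i$. A small $\gamma_i$ means that the items of nest $i$ are close substitutes. Chen, Shi, Wang and Zhou [3] studied the resulting bandit problem with $M$ nests of $N$ items. They gave a policy whose regret has leading term $\widetilde O(\sqrt{MNT})$, and a lower bound of $\Omega(\sqrt{MT})$. To our knowledge, the gap of $\sqrt N$ has remained open. It determines whether learning over a large catalogue remains cheap once one leaves MNL.

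We close this gap up to logarithmic factors. Our first contribution is a policy with regret
$$\widetilde O\Big(\min\Big\{\sqrt{T\textstyle\sum_{i}\min\{N,1/\gamma_i\}},\ \ M^{1/3}T^{2/3}\Big\}\Big).$$
If the dissimilarity parameters are bounded away from zero, this is $\widetilde O(\sqrt{MT})$, with no dependence on $N$ or on the size of the preference weights. The policy treats the optimal revenue as the root of a monotone scalar equation and locates it by noisy bisection. At each candidate root the nests decouple. Within a nest, testing $\widetilde O(1/\gamma_i)$ assortments suffices to estimate the values of all the relevant ones.

Our second contribution is a matching lower bound. With no restriction on the dissimilarity parameters, every policy has worst-case regret $\Omega(\min\{\sqrt{MNT},M^{1/3}T^{2/3}\})$. The factor $\sqrt N$ is therefore necessary in general. For $\gamma_i=\gamma\le1/2$, the construction shows that the dependence on $1/\gamma$ is necessary too.

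*Related work.* The root characterization of the optimal revenue appears in [12] for MNL and in [6] for nested logit. The latter paper also proves that revenue-ordered sets are optimal within each nest. Counting purchases between no-purchase events is due to [1], and was carried over to nests in [3]. Searches over candidate values of the optimal revenue are used for MNL in [5, 7]. With a capacity constraint, the MNL regret does grow with the number of items [4]. Our routine for a single nest builds on successive elimination [8], and on the rule of playing an extreme surviving action under one-sided feedback [13]. Our lower bound adapts the equal-revenue construction for posted prices [9] and the averaging argument of [2]. Section 5.3 gives a closer comparison.

Sections 2 and 3 describe the model and the learning problem. Section 4 shows how to attain a given revenue target, and Section 5 states the regret bounds. The proofs are in Sections 6 and 7, and Section 8 concludes.

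## 2 The nested logit model

There are $M$ nests, each with between $1$ and $N$ items. Item $j$ of nest $i$ has a revenue $r_{ij}\in[0,1]$ and a preference weight $v_{ij}>0$. Nest $i$ has a dissimilarity parameter $\gamma_i\in(0,1]$. An assortment $\mathbf S=(S_1,\dots,S_M)$ consists of an arbitrary subset of each nest. Let
$$V_i(S_i)=\sum_{j\in S_i}v_{ij},\qquad u_i(S_i)=V_i(S_i)^{\gamma_i},\qquad p_0(\mathbf S)=\frac1{1+\sum_i u_i(S_i)}.$$
A customer who is offered $\mathbf S$ buys nothing with probability $p_0(\mathbf S)$, and buys item $j\in S_i$ with probability
$$p_0(\mathbf S)\,u_i(S_i)\,\frac{v_{ij}}{V_i(S_i)}.\tag{1}$$
We write $R(\mathbf S)$ for the expected revenue, and $z^*=\max_{\mathbf S}R(\mathbf S)$.

Two examples show the range of the model.

**Example 1.** If every $\gamma_i$ equals $1$, then (1) is the MNL model.

**Example 2.** Take one nest, with $r_1>\dots>r_N$ and $v_j=w_j^{1/\gamma}$, where $0<w_1<\dots<w_N$. As $\gamma\to0$, the set $S$ sells only its cheapest item $j=\max S$, and does so with probability $w_j/(1+w_j)$. The limit is a posted-price problem with an arbitrary strictly monotone demand curve.

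## 3 Problem formulation

The seller knows the nests, the revenues and the horizon $T\ge2$. The weights and the dissimilarity parameters are unknown. In round $t$, the seller chooses $\mathbf S_t$ based on the past, observes a choice drawn according to (1), and earns its revenue $Y_t$, which is $0$ for a no-purchase.

*Regret minimization problem:* Find a policy that minimizes
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(z^*-R(\mathbf S_t)\big)=\mathbb E\sum_{t=1}^T(z^*-Y_t).$$

For a revenue target $z$, define the *surplus* of a nonempty subset $S$ of nest $i$ by
$$f_i(S,z)=V_i(S)^{\gamma_i-1}\sum_{j\in S}v_{ij}(r_{ij}-z).$$
Set $f_i(\emptyset,z)=0$ and $F_i(z)=\max_S f_i(S,z)$. From (1),
$$R(\mathbf S)-z=p_0(\mathbf S)\Big(\sum_i f_i(S_i,z)-z\Big).\tag{2}$$
A *level set above $z$* is a nonempty set $\{j:r_{ij}>\theta\}$ with $\theta\ge z$. The following facts are known [6], and we include their short proof.

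**Lemma 1.**

1. We have $z\le z^*$ if and only if $\sum_iF_i(z)\ge z$.
2. If $F_i(z)>0$, then it is attained by a level set above $z$.

*Proof.* See Section 6.1. ∎

Thus $z^*$ is the root of the decreasing function $\sum_iF_i(z)-z$. This leads to an intermediate problem.

*Target attainment problem:* Given $z\in[0,1]$, earn nearly $z$ per round until it can be certified that $z>z^*$.

## 4 Attaining a revenue target

We work under the following assumption, which Section 5 removes by rounding the revenues.

**Assumption 1.** Each nest has at most $n$ distinct positive revenues, where $1\le n\le T$.

Let $L=\lceil\log(6MT^3)\rceil$ and $\kappa_i=\sum_jv_{ij}/\min_jv_{ij}$. The effective size of nest $i$, and of the whole instance, are
$$K_i(n)=\min\Big\{n,\ 1+\frac{\log T}{\gamma_i},\ 1+\log\kappa_i\Big\},\qquad D(n)=\sum_{i=1}^MK_i(n).$$
These two quantities appear only in the analysis.

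Fix a nest and a target $z\in[0,1]$, and drop the nest index. List the level sets above $z$ as $S_1\subset S_2\subset\cdots$. There are at most $n$ of them. Put
$$V_k=V(S_k),\qquad u_k=V_k^\gamma,\qquad f_k=f(S_k,z),\qquad \phi_k=\min\{1,\sqrt{f_k}\}.$$
Note that $0<f_k\le u_k$.

A *probe of $b$ with length $m$* offers $S_b$ in this nest until $m$ no-purchases have occurred. For each $k\le b$, it records
$$\hat x_k=\frac1m\,\#\{\text{purchases from }S_k\},\qquad \hat y_k=\frac1m\sum_{\text{purchases of }j\in S_k}(r_j-z).$$
These statistics estimate
$$x_k=\frac{u_bV_k}{V_b},\qquad y_k=\frac{u_b}{V_b}\sum_{j\in S_k}v_j(r_j-z).$$
With $\beta=1-\gamma$ and $d_k=\log(x_b/x_k)=\log(V_b/V_k)$, we have
$$f_k=y_ke^{\beta d_k},\qquad \log(u_k/x_k)=\beta d_k.\tag{3}$$

A probe of $b$ therefore estimates the surplus of the smaller level sets up to the unknown exponent $\beta$. To handle $\beta$, we probe a second index $a\le b$ with the same length. Let $\hat u_a$ be the number of purchases from the nest in this second probe, divided by $m$. For $a\le k\le b$, define
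$$\hat d_k=\log\frac{\hat x_b}{\hat x_k},\qquad \hat\beta=\Pi_{[0,1]}\Big(\frac{\log(\hat u_a/\hat x_a)}{\hat d_a}\Big),\qquad \hat\phi_k=\min\Big\{1,\sqrt{\hat y_ke^{\hat\beta\hat d_k}}\Big\}.\tag{4}$$
Here $\Pi$ denotes projection, and all the $\hat x_k$ and $\hat y_k$ come from the probe of $b$. We set $\hat\beta=0$ if $\hat d_a=0$ or $\hat u_a=0$.

**Algorithm 1: Routine for one nest at target $z$**

If there is no level set above $z$, set $\bar\phi=0$ and always offer $\emptyset$. Otherwise, let $A$ contain all level-set indices and set $\bar\phi=1$. Then, for layers $\ell=1,2,\dots$:

1. Set $\delta=2^{-\ell}$ and $B=A$. All probes in this layer have length $m=2^{16}L/\delta^2$.
2. While $B\neq\emptyset$:
   - Probe $b=\max B$.
   - If $\hat x_b<\delta^2/2$, set $\hat\phi_k=0$ for all $k\in B$, and empty $B$.
   - Otherwise, probe $a=\min\{k\in B:\hat x_k\ge\hat x_b/2\}$. Compute $\hat\phi_k$ from (4) for all $k\in B$ with $k\ge a$, and remove these indices from $B$.
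3. Set $\bar\phi=\max_{k\in A}\hat\phi_k+\delta$. Replace $A$ by $\{k\in A:\hat\phi_k\ge\bar\phi-3\delta\}$.

A *trial at $z$* runs a fresh copy of Algorithm 1 in every nest simultaneously. The copies may be in different layers. We say that the target is *refuted* when $\sum_i\bar\phi_i^2<z$.

### Main results

Consider any policy made of consecutive trials, in which the targets and the decisions to end trials depend only on the past. Under Assumption 1, Section 6.2 defines an event $\mathcal E$ of probability at least $1-1/T$ on which both results below hold.

**Lemma 2.** On $\mathcal E$, every estimate produced in layer $\ell$ satisfies $|\hat\phi_k-\phi_k|\le2^{-\ell}$. Moreover, nest $i$ starts at most $6K_i(n)$ probes in any one layer of a trial.

*Proof.* See Section 6.3. ∎

**Theorem 1.** Let $H=2^{15}\sqrt{D(n)L}$. On $\mathcal E$, every trial has the following properties, where $z$ is its target.

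1. If $z\le z^*$, the target is never refuted.
2. If the target is not refuted at the start of any of the first $t$ rounds of the trial, the revenue earned in those rounds is at least $tz-H\sqrt t$.

*Proof.* See Section 6.4. ∎

**Remark 1.** The estimate $\hat\beta$ may be poor when $\hat d_a$ is small. This is harmless, because (4) multiplies it only by numbers $\hat d_k\le\hat d_a$. Consequently, no identifiability condition is needed.

**Remark 2.** We estimate square roots of the surpluses so that the errors of different nests combine in Euclidean norm. This is why Theorem 1 involves $\sqrt{\sum_iK_i}$ and not $\sum_i\sqrt{K_i}$.

## 5 Regret minimization

### 5.1 Searching for the optimal revenue

The next algorithm maintains an interval $[\underline z,\overline z]$ around the root $z^*$.

**Algorithm 2: Bisection on the revenue target**

Start with $[\underline z,\overline z]=[0,1]$. Stage $s=0,1,\dots$ lasts $2^s$ rounds and proceeds as follows.

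1. Run a trial at $z=(\underline z+\overline z)/2$, checking before each round whether $z$ is refuted.
2. If $z$ is refuted, set $\overline z=z$. Spend the remaining rounds of the stage on a new trial at $\underline z$, without checking for refutation.
3. If instead the first trial fills the stage, let $\bar Y$ be its average revenue. Replace $\underline z$ by $\Pi_{[\underline z,\overline z]}(\bar Y-\sqrt{L/2^s})$.

Let $\overline z_t$ be the value of $\overline z$ at the start of the stage containing round $t$. The quantity
$$\Gamma_t=\sum_{\tau\le t}(\overline z_\tau-Y_\tau)$$
is observable. It bounds the realized regret as long as the interval contains $z^*$.

**Theorem 2.** Under Assumption 1, with probability at least $1-1/T$, Algorithm 2 satisfies
$$\sum_{\tau\le t}(z^*-Y_\tau)\le\Gamma_t\le41H\sqrt t\qquad\text{for all }t\le T.$$

*Proof.* See Section 7.1. ∎

### 5.2 Non-asymptotic bounds on the regret

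#### 5.2.1 Upper bound

Running Algorithm 2 *at resolution $\eta$* means replacing each $r_{ij}$ by $\eta\lfloor r_{ij}/\eta\rfloor$ in all computations, including that of $\Gamma_t$. Our final policy starts at resolution $1/T$. If $\Gamma_t$ ever exceeds
$$Q=(ML)^{1/3}T^{2/3},$$
it restarts once, at resolution $\min\{1,(ML/T)^{1/3}\}$, and continues until round $T$. The policy is deterministic and runs in polynomial time.

**Theorem 3.** There is a universal constant $C$ such that, on every instance, this policy satisfies
$$\mathrm{Reg}_T\le C\min\Big\{\sqrt{D(N)\,LT},\ \ (ML)^{1/3}T^{2/3}\Big\}.$$

*Proof.* See Section 7.2. ∎

**Remark 3.** If $M\le T$ and every $\gamma_i$ is at least $\gamma$, the regret is $O(\sqrt{MT/\gamma}\,\log T)$ for all $N$ and all weights. If the weights within each nest differ by factors polynomial in $NT$, it is $O(\sqrt{MT}\log(NT))$ for all dissimilarity parameters.

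#### 5.2.2 Lower bound

**Theorem 4.** There is a universal constant $c>0$ with the following property. Let $\gamma\in(0,1/2]$, $N\ge2$ and $T\ge M$. For every policy, possibly randomized, there is an instance with all $\gamma_i=\gamma$ and all $v_{ij}\le1$ on which
$$\mathrm{Reg}_T\ge c\sqrt{MT\,\min\Big\{N,\ \frac1{\gamma\log(1/\gamma)},\ \Big(\frac TM\Big)^{1/3}\Big\}}.$$

*Proof.* See Section 7.3. ∎

Let $\mathrm{Reg}^*_T(M,N,\gamma)$ be the minimax regret over instances with all $\gamma_i\ge\gamma$. The value $\gamma=0$ imposes no restriction, and we read $1/0$ as $\infty$.

**Corollary 1.** Let $\gamma\in[0,1/2]$, $N\ge2$ and $T\ge\max\{M,2\}$. Put $K^*=\min\{N,1/\gamma,(T/M)^{1/3}\}$. Then, for universal constants $c',C'>0$,
$$\frac{c'}{\sqrt{\log T}}\sqrt{MK^*T}\ \le\ \mathrm{Reg}_T^*(M,N,\gamma)\ \le\ C'\sqrt{MK^*T}\,\log T.$$
For $\gamma=0$, the lower bound holds without the logarithm, and the upper bound holds with $\sqrt{\log T}$ in place of $\log T$.

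*Proof.* The upper bounds follow from Theorem 3, since $L=O(\log T)$. For the lower bound, apply Theorem 4 with dissimilarity parameter $\max\{\gamma,1/T\}$. When $\gamma=0$, apply it instead with a parameter so small that the middle term of its minimum exceeds $N$. ∎

| Smallest of $N$, $1/\gamma$, $(T/M)^{1/3}$ | Minimax regret, up to logarithms |
|---|---|
| $N$ | $\sqrt{MNT}$ |
| $1/\gamma$ | $\sqrt{MT/\gamma}$ |
| $(T/M)^{1/3}$ | $M^{1/3}T^{2/3}$ |

*Table 1: The three regimes of Corollary 1.*

**Remark 4.** The hard instances have geometrically increasing weights. Theorem 3 shows that such a spread is unavoidable: a regret of $\sqrt{MKT}$ requires some $\log\kappa_i$ to be of order at least $K$, up to logarithmic factors.

### 5.3 Comparison with earlier bounds

The policy of [3] estimates each level set separately, which accounts for its factor $\sqrt N$. Its lower-order terms also depend on an upper bound on the weights. Theorem 3 replaces $MN$ by the effective size $D(N)\le MN$ and needs no such bound. Discretization, which yields a $T^{2/3}$ rate, is already used in [3, 9]. Theorem 4 shows that this rate cannot be improved for large nests of close substitutes, and identifies its dependence on $M$.

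The item-free bound for MNL in [5] relies on a single revenue threshold, as a function of which the revenue is unimodal. Under nested logit, each nest has its own threshold, and Example 2 shows that unimodality fails. We use the identities (3) in its place.

Example 2 also suggests a lower bound through posted pricing [9], but only in the limit $\gamma\to0$. For a fixed $\gamma$, the seller can offer several items together and learn from the choice among them. Such a choice can be much more informative than the event of a sale. The proof of Theorem 4 controls this extra information for every assortment.

## 6 Proofs for target attainment

### 6.1 Proof of Lemma 1

By (2), $R(\mathbf S)\ge z$ if and only if $\sum_if_i(S_i,z)\ge z$. Maximizing over each nest separately proves the first claim.

For the second, drop the nest index, and write $F=F(z)$ and $W(S)=\sum_{j\in S}v_j(r_j-z)$. Let $S^*$ be a maximizer. Put $V^*=V(S^*)$ and $\lambda=(1-\gamma)F(V^*)^{-\gamma}\ge0$. By concavity of $x^{1-\gamma}$, every nonempty $S$ satisfies
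$$W(S)\le FV(S)^{1-\gamma}\le\gamma F(V^*)^{1-\gamma}+\lambda V(S),$$
with equality throughout at $S^*$.

The set $S'=\{j:r_j>z+\lambda\}$ maximizes $W(S)-\lambda V(S)$. Hence
$$W(S')-\lambda V(S')\ge\gamma F(V^*)^{1-\gamma}>0.$$
So $S'$ is nonempty, and both inequalities above are tight at $S'$. This gives $f(S',z)=F$. ∎

### 6.2 The event $\mathcal E$

**Probes.** Condition on the history at the start of a probe of length $m$ in a layer with accuracy $\delta$. Put
$$\alpha=\sqrt{L/m}=\delta/256.$$
Each statistic $\hat w$ of the probe is $1/m$ times a sum of scores $h_j\in[0,1]$ over the purchased items $j$ of the nest. It estimates $w=(u_b/V_b)\sum_{j\in S_b}v_jh_j$.

In a round of the probe, let $\xi$ equal $h_j$ if item $j$ of this nest is bought, $-w$ if nothing is bought, and $0$ otherwise. By (1), $\xi$ has conditional mean zero, whatever the other nests offer.

Let $\sigma=\sqrt{w+w^2}$ and $\lambda=\alpha/(\sigma+2\alpha)$. Then $\lambda\le1/2$ and $|\lambda\xi|\le1/2$. The two products $\prod(1\pm\lambda\xi)$, stopped when the probe ends or is interrupted, are nonnegative martingales with mean one. With probability at least $1-2e^{-L}$, both end below $e^L$.

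If the probe is completed, then $\sum\xi=m(\hat w-w)$ and $\sum\xi^2\le m(\hat w+w^2)$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$|\hat w-w|\le\frac{\alpha^2}\lambda+\lambda(\hat w+w^2)\le\alpha(\sigma+2\alpha)+\alpha\sigma+\tfrac12|\hat w-w|.$$
Since $\sigma\le\sqrt w+w$, it follows that
$$|\hat w-w|\le4\alpha(\sqrt w+w+\alpha).\tag{5}$$
Index the probes by their nest and first round. There are at most $MT$ of them, each with at most $2T$ statistics. So (5) holds for all completed probes, except with probability $4MT^2e^{-L}$.

**Revenues.** Let $z_t$ be the target in round $t$, and let $I_t$ indicate a no-purchase. Define
$$G_t=\Big(z_t-\sum_if_i(S_{t,i},z_t)\Big)_+.$$
The offered sets have nonnegative surplus, so $G_t\in[0,z_t]$. Thus $z_t-Y_t-G_tI_t$ lies in $[z_t-1,z_t]$, and by (2) its conditional mean is nonpositive. Likewise, $Y_t-z^*$ lies in an interval of length one and has nonpositive conditional mean.

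By the Azuma–Hoeffding inequality, except with probability $2T^2e^{-L}$, every interval $\mathcal I$ of rounds satisfies
$$\sum_{t\in\mathcal I}(z_t-Y_t)\le\sum_{t\in\mathcal I}G_tI_t+\sqrt{L|\mathcal I|},\qquad \sum_{t\in\mathcal I}(Y_t-z^*)\le\sqrt{L|\mathcal I|}.\tag{6}$$
Let $\mathcal E$ be the event that all the inequalities (5) and (6) hold. Then $\mathbb P(\mathcal E^c)\le6MT^2e^{-L}\le1/T$.

### 6.3 Proof of Lemma 2

Work on $\mathcal E$, and consider a completed probe of $b=\max B$. Recall that $x_b=u_b$ and $\alpha=\delta/256$.

**Case I: $\hat x_b<\delta^2/2$.** If $u_b>\delta^2$, then (5) bounds the relative error of $\hat x_b$ by $4\alpha(1/\delta+1+\alpha/\delta^2)<1/2$, a contradiction. Hence $\phi_k\le\sqrt{u_k}\le\sqrt{u_b}\le\delta$ for all $k\le b$. The estimates $\hat\phi_k=0$ are therefore accurate.

**Case II: $\hat x_b\ge\delta^2/2$.** If $u_b<\delta^2/4$, then (5) gives
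$$\hat x_b\le\delta^2/4+4\alpha(\delta/2+\delta^2/4+\alpha)<\delta^2/2.$$
So $u_b\ge\delta^2/4$. Put
$$q=\min\{1,\sqrt{u_b}\}\ge128\alpha,\qquad \zeta=9\alpha/q\le1/12.$$
For every $w\le u_b$, the right side of (5) is at most $\zeta u_b$. Consequently, for $k\le b$,
$$\hat x_k\ge\hat x_b/2\ \Rightarrow\ x_k\ge u_b/3,\qquad\quad \hat x_k<\hat x_b/2\ \Rightarrow\ x_k\le2u_b/3.\tag{7}$$

Suppose the probe of $a$ is also completed, and let $a\le k\le b$. By (7), $x_k\in[u_b/3,u_b]$. Since $x_a\le u_a\le u_b$, the same holds for $u_a$. The estimates $\hat x_k$ and $\hat u_a$ thus have relative error at most $3\zeta\le1/4$, and their logarithms have error at most $4\zeta$. With (3), this gives
$$|\hat d_k-d_k|\le8\zeta,\qquad |\log(\hat u_a/\hat x_a)-\beta\hat d_a|\le16\zeta.$$
The number $\hat\beta\hat d_a$ is the projection of $\log(\hat u_a/\hat x_a)$ onto $[0,\hat d_a]$, and this interval contains $\beta\hat d_a$. Hence $|\hat\beta-\beta|\hat d_a\le16\zeta$. Since $0\le\hat d_k\le\hat d_a$,
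$$|\hat\beta\hat d_k-\beta d_k|\le24\zeta.\tag{8}$$

We now pass from $\phi_k$ to $\hat\phi_k$ in two steps.

First, replace the exponent $\beta d_k$ in (3) by $\hat\beta\hat d_k$. Both lie in $[0,\log3]$. Because $y_k\le u_b$, the map $s\mapsto\min\{1,\sqrt{y_ke^s}\}$ is Lipschitz on this interval with constant $\sqrt3\,q/2$. By (8), the replacement changes the value by at most $12\sqrt3\,q\zeta\le188\alpha$.

Second, replace $y=y_k$ by $\hat y=\hat y_k$. We claim that
$$\big|\min\{1,\sqrt{\hat y}\}-\min\{1,\sqrt y\}\big|\le9\alpha.\tag{9}$$

- If $y>1$, then (5) gives $\hat y\ge1-9\alpha$, which proves (9).
- If $y\le1$, then $|\hat y-y|\le8\alpha\sqrt y+4\alpha^2$. This implies $\sqrt{\hat y}\le\sqrt y+4\alpha$. It also implies $\sqrt y-\sqrt{\hat y}\le\min\{\sqrt y,\ 8\alpha+4\alpha^2/\sqrt y\}\le9\alpha$.

Since $1\le e^{\hat\beta\hat d_k}\le2$, inequality (9) shows that the second replacement changes the value by at most $9\sqrt2\,\alpha$. In total, $|\hat\phi_k-\phi_k|\le201\alpha\le\delta$.

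**Number of probes.** Let $b_1>\dots>b_J$ be the indices that fall under Case II in one layer, which may be unfinished. The layer starts at most $2J+1$ probes, and $J\le n$.

By the choice of $a$ and the second implication in (7), $V_{b_{j+1}}\le\frac23V_{b_j}$. For $J\ge1$, this gives $(3/2)^{J-1}\le\kappa_i$. Each $b=b_j$ also satisfies
$$\delta^2/4\le u_b\le2\hat x_b\le2T/m.$$
Therefore
$$(3/2)^{\gamma_i(J-1)}\le\frac{u_{b_1}}{u_{b_J}}\le\frac{8T}{m\delta^2}\le T.$$
As $1/\log(3/2)<5/2$, we conclude that $J\le\frac52K_i(n)$. Hence $2J+1\le6K_i(n)$. ∎

### 6.4 Proof of Theorem 1

Consider a nest with at least one level set above $z$, and let $\phi^*=\max_k\phi_k$. By Lemma 1, $(\phi^*)^2=\min\{1,F_i(z)\}$. We claim that throughout a layer with accuracy $\delta$, the set $A$ contains a maximizer, and
$$\phi^*\le\bar\phi\le\phi_k+8\delta\qquad\text{for all }k\in A.\tag{10}$$
This is immediate in the first layer. Suppose it holds in some layer. By Lemma 2, the updated value satisfies $\phi^*\le\bar\phi\le\phi^*+2\delta$. A maximizer has an estimate of at least $\phi^*-\delta\ge\bar\phi-3\delta$, so it survives. Every survivor satisfies $\phi_k\ge\bar\phi-4\delta$. Since $\delta$ is then halved, the claim holds in the next layer.

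A nest with no level set above $z$ has $F_i(z)=0=\bar\phi_i$. For such a nest, we take both its current value of $\phi$ and its accuracy $\delta$ to be zero.

If $z\le z^*$, then Lemma 1 and (10) give
$$\sum_i\bar\phi_i^2\ge\sum_i\min\{1,F_i(z)\}\ge\min\Big\{1,\sum_iF_i(z)\Big\}\ge z.$$
This proves the first claim.

For the second, consider a round in which $z$ is not refuted. Let $\boldsymbol\phi\in\mathbb R^M$ list the values $\phi_k$ of the offered sets, and let $\boldsymbol\delta$ list the current accuracies. By (10),
$$\sqrt z\le\|\bar{\boldsymbol\phi}\|_2\le\|\boldsymbol\phi\|_2+8\|\boldsymbol\delta\|_2.$$
The total surplus of the offered sets is at least $\|\boldsymbol\phi\|_2^2$. So in this round,
$$G\le\big(z-\|\boldsymbol\phi\|_2^2\big)_+\le2\sqrt z\,\big(\sqrt z-\|\boldsymbol\phi\|_2\big)_+\le16\|\boldsymbol\delta\|_2.\tag{11}$$

Suppose the round is the $\nu$-th no-purchase of the trial, and nest $i$ is in layer $\ell$. All $\nu$ no-purchases belong to probes of that nest in layers up to $\ell$. By Lemma 2,
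$$\nu\le6K_i(n)\sum_{\ell'\le\ell}2^{16}L\,4^{\ell'}\le\frac{2^{19}K_i(n)L}{\delta_i^2}.$$
Thus $\|\boldsymbol\delta\|_2^2\le2^{19}D(n)L/\nu$. Combining this with (6) and (11), the shortfall from $tz$ over the first $t$ rounds is at most
$$16\sum_{\nu=1}^t\sqrt{\frac{2^{19}D(n)L}\nu}+\sqrt{Lt}\le(2^{14.5}+1)\sqrt{D(n)Lt}\le H\sqrt t.\qquad∎$$

## 7 Proofs for regret minimization

### 7.1 Proof of Theorem 2

Work on $\mathcal E$. The interval always contains $z^*$. Indeed, a refuted target exceeds $z^*$ by Theorem 1, and $\bar Y-\sqrt{L/2^s}\le z^*$ by (6). This proves the first inequality. It also shows that a trial at $\underline z$ is never refuted, so the revenue bound of Theorem 1 covers every round played.

Let $w_s$ be the width of the interval at the start of stage $s$. If the midpoint $z$ is refuted, then $w_{s+1}=w_s/2$. Otherwise, $\bar Y\ge z-H2^{-s/2}$. Since $\sqrt L\le H$, in either case
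$$w_{s+1}\le w_s/2+2H2^{-s/2}.$$
As $w_0=1$ and $7\le10/\sqrt2$, induction gives $w_s\le10H2^{-s/2}$.

Stage $s$ contains at most two trials, and their targets lie in its initial interval. Any initial part of the stage therefore contributes at most
$$2^sw_s+2H2^{s/2}\le12H2^{s/2}$$
to $\Gamma$. Stage $s$ begins in round $2^s$. Summing over the stages with $2^s\le t$ gives
$$\Gamma_t\le\frac{12H\sqrt t}{1-2^{-1/2}}\le41H\sqrt t.\qquad∎$$

### 7.2 Proof of Theorem 3

If $ML>T$, both terms in the minimum exceed $T$ and there is nothing to prove. Assume $ML\le T$.

Rounding at resolution $\eta\in[1/T,1]$ leaves the choice probabilities unchanged and lowers each revenue by at most $\eta$. The rounded instance satisfies Assumption 1 with $n=\min\{N,1/\eta\}$. The true regret exceeds the regret in the rounded instance by at most $\eta T$.

Put $H_1=2^{15}\sqrt{D(N)L}$. Apply Theorem 2 to the first run, viewed as an initial part of an uninterrupted run. Its failure event contributes at most $1$ to the expected regret. Outside that event, the realized regret of the first run is at most
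$$1+\min\{Q+1,\ 41H_1\sqrt T\},$$
and a restart occurs only if $Q<41H_1\sqrt T$.

After a restart, $\eta=(ML/T)^{1/3}$ and $D(n)\le M/\eta$. Conditionally on the past, Theorem 2 bounds the expected regret of the second run by
$$\eta T+41\cdot2^{15}\sqrt{MLT/\eta}+1=O(Q).$$
The total is therefore $O(\min\{Q,H_1\sqrt T\})$. ∎

### 7.3 Proof of Theorem 4

Let $K_0$ be the minimum in the statement, and let $K=\max\{2,\lfloor K_0\rfloor\}$. Since $\gamma\log(1/\gamma)\le1/e$,
$$\frac{K_0}2\le K\le\min\Big\{N,\ \frac1{\gamma\log(1/\gamma)},\ 2\Big(\frac TM\Big)^{1/3}\Big\}.$$
Define
$$\rho=e^{32/(K\gamma)},\qquad \epsilon=\rho^{-1/4},\qquad \Delta=\frac1{10}\sqrt{\frac{MK}T}.$$
The bounds on $K$ imply
$$\epsilon\le\gamma^8\le\frac{\gamma^2}{64},\qquad \Delta\le\frac{\sqrt8}{10K}\le0.15,\qquad e^{\Delta/\gamma}\le\frac1\epsilon.\tag{12}$$

**Step 1: A nest whose level sets all tie.** The *null nest* has $K$ items. Set $V_0=W_0=0$ and, for $1\le k\le K$,
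$$V_k=(8M)^{-1/\gamma}\rho^{k-K},\qquad \Phi=\tfrac12V_1^\gamma,\qquad W_k=\Phi V_k^{1-\gamma}.$$
With $z_0=M\Phi$, its weights and revenues are
$$v_k=V_k-V_{k-1},\qquad r_k=z_0+g_k,\qquad\text{where}\quad g_k=\frac{W_k-W_{k-1}}{v_k}.$$
Strict concavity of $x^{1-\gamma}$ gives $\frac12=g_1>\dots>g_K>0$. Also $e^{-32}/16\le z_0\le1/16$, so the revenues lie in $[0,1]$.

The level sets above $z_0$ are the sets $[k]=\{1,\dots,k\}$. Each has surplus $V_k^{\gamma-1}W_k=\Phi$ at $z_0$. By Lemma 1, every subset has surplus at most $\Phi$.

**Step 2: Perturbing one item.** A nest of *type $k$* is obtained from the null nest by multiplying $v_k$ by $e^{\Delta/\gamma}$. We interpolate between the two by using the weight $v_ke^{s/\gamma}$, for $s\in[0,\Delta]$. Along this path, every subset satisfies
$$u(S)\le\frac{e^\Delta}{8M}\le\frac1{6M}.\tag{13}$$
In particular, all weights are at most $1$.

For $S\ni k$, let $\pi$ be the share of item $k$ in $\sum_{j\in S}v_j$, and let $\omega$ be its share in $\sum_{j\in S}v_jg_j$. Both are evaluated along the path. Then
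$$\frac{d}{ds}\log f(S,z_0)=\frac{\omega-(1-\gamma)\pi}\gamma.\tag{14}$$
Note that $W_{l-1}/W_l\le\rho^{-(1-\gamma)}\le\epsilon^2$ for every $l$. Using (12), we obtain the following bounds for a nest of type $k$.

- If $S=[k]$, then $\omega\ge1-\epsilon^2$, so (14) is at least $0.99$. Hence $f(S,z_0)\ge\Phi(1+0.99\Delta)$.
- If $\max S=k$, then $g_k$ is the smallest of the $g_j$ with $j\in S$. So $\omega\le\pi$, and (14) is at most $1$. Hence $f(S,z_0)\le\Phi e^\Delta\le\Phi(1+1.08\Delta)$.
- If $k\in S$ and $l=\max S>k$, then $\omega\le e^{\Delta/\gamma}W_{l-1}/(W_l-W_{l-1})\le2\epsilon$. So (14) is at most $1/64$, and $f(S,z_0)\le\Phi(1+0.02\Delta)$.
- If $k\notin S$, then $f(S,z_0)\le\Phi$.

Now give nest $i$ the type $k_i$, where $k_1,\dots,k_M$ are independent and uniform on $[K]$. The revenues do not depend on the types. Let $\chi(\mathbf S)$ be the fraction of nests with $\max S_i=k_i$, where $\max\emptyset=0$.

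By (13), $6/7\le p_0(\mathbf S)\le1$. Identity (2) and the four bounds above give
$$z^*\ge z_0+0.84\,\Delta z_0,\qquad R(\mathbf S)\le z_0+\Delta z_0\big(0.02+1.06\,\chi(\mathbf S)\big).$$
Therefore, for every assortment,
$$z^*-R(\mathbf S)\ge\Delta z_0\big(0.82-1.06\,\chi(\mathbf S)\big).\tag{15}$$

**Step 3: Information in one round.** Suppose a distribution $P$ gives probability $p$ to some outcome. Let $P_x$ be obtained by multiplying the weight of that outcome by $e^x$ and renormalizing, and let $p_x$ be its new probability. With $\psi(x)=\log(1-p+pe^x)$, Taylor's theorem gives, for $x\ge0$,
$$\mathrm{KL}(P\,\|\,P_x)=\psi(x)-x\psi'(0)\le\frac{x^2}2\sup_{0\le y\le x}p_y(1-p_y).\tag{16}$$

Fix a nest $i$, the types of the other nests, and an assortment $\mathbf S$. Let $\mathrm{KL}_k$ be the divergence from the choice distribution in which nest $i$ is null to the one in which it has type $k$. It vanishes if $k\notin S_i$.

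For $k\in S_i$, let $\bar\pi_k$ be the largest value of $\pi$ along the path of Step 2. Split the customer's choice into a nest (or no purchase) and an item within the nest. The log-weight of nest $i$ increases by $\int_0^\Delta\pi\,ds\le\Delta\bar\pi_k$. The log-weight of item $k$ within the nest increases by $\Delta/\gamma$. By (13), the nest is chosen with probability at most $1/(6M)$ throughout. The chain rule and (16) yield
$$\mathrm{KL}_k\le\frac{\Delta^2}{12M}\Big(\bar\pi_k^2+\frac1{\gamma^2}\sup_s\pi(1-\pi)\Big).$$

Let $l=\max S_i$. For $k=l$, we have $1-\pi\le V_{l-1}/V_l\le\epsilon^4$. For the remaining items,
$$\sum_{k\in S_i,\ k<l}\bar\pi_k\le e^{\Delta/\gamma}\frac{V_{l-1}}{v_l}\le2\epsilon^3.$$
By (12), for every assortment,
$$\sum_{k=1}^K\mathrm{KL}_k\le\frac{\Delta^2}{12M}\Big(1+\frac{\epsilon^4}{\gamma^2}+2\epsilon^3\Big(1+\frac1{\gamma^2}\Big)\Big)\le\frac{\Delta^2}{6M}.\tag{17}$$

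**Step 4: Averaging.** Keep the other types fixed. Let $\mathbb P_0$ and $\mathbb P_k$ be the laws of the whole interaction when nest $i$ is null and of type $k$, respectively. The chain rule and (17) give
$$\sum_k\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_k)\le\frac{T\Delta^2}{6M}.$$
Let $T_k$ count the rounds with $\max S_{t,i}=k$, so that $\sum_{k=1}^KT_k\le T$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_{k=1}^K\frac{\mathbb E_kT_k}T\le\frac1K+\sqrt{\frac{T\Delta^2}{12MK}}\le\frac12+\frac1{10\sqrt{12}}\le0.53.$$
Average this over the other types and over $i$. It follows that $\mathbb E\sum_t\chi(\mathbf S_t)\le0.53\,T$.

By (15), the regret averaged over the types is at least
$$\frac{T\Delta z_0}4=\frac{z_0}{40}\sqrt{MKT}.$$
Some choice of types attains at least this average. Since $z_0\ge e^{-32}/16$ and $K\ge K_0/2$, the theorem follows. ∎

## 8 Concluding Remarks and Future Work

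We determined the minimax regret of unconstrained assortment selection under the nested logit model, up to logarithmic factors. A nest is as hard to learn as roughly $\min\{N,1/\gamma,(T/M)^{1/3}\}$ separate items. Large catalogues therefore add nothing to the regret rate when the dissimilarity parameters are bounded away from zero. Without that restriction, the factor $\sqrt N$ is necessary until the rate reaches $M^{1/3}T^{2/3}$. One policy attains all three regimes.

Several questions remain. First, our bounds differ by logarithmic factors, and we have not optimized the constants. Second, the upper bound holds for all dissimilarity parameters, but the lower bound requires $\gamma\le1/2$. Some such restriction is needed, since the regret at $\gamma=1$ is $\Theta(\sqrt T)$ [5], and the transition near $\gamma=1$ is not covered here. Finally, it is natural to ask for the corresponding rates under capacity constraints and for multi-level nested logit models [10].

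## References

[1] S. Agrawal, V. Avadhanula, V. Goyal and A. Zeevi. MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research*, 2019.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[3] X. Chen, C. Shi, Y. Wang and Y. Zhou. Dynamic assortment selection under the nested logit models. arXiv:1806.10410. Journal version in *Production and Operations Management*, 2021.

[4] X. Chen and Y. Wang. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters*, 2018.

[5] X. Chen, Y. Wang and Y. Zhou. An optimal policy for dynamic assortment planning under uncapacitated multinomial logit models. arXiv:1805.04785.

[6] J. M. Davis, G. Gallego and H. Topaloglu. Assortment optimization under variants of the nested logit model. *Operations Research*, 2014.

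[7] K. Dong, Y. Li, Q. Zhang and Y. Zhou. Multinomial logit bandit with low switching cost. *ICML*, 2020.

[8] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 2006.

[9] R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.

[10] G. Li, P. Rusmevichientong and H. Topaloglu. The $d$-level nested logit model: Assortment and price optimization problems. *Operations Research*, 2015.

[11] D. McFadden. Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*, 1978.

[12] P. Rusmevichientong, Z.-J. M. Shen and D. B. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*, 2010.

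[13] H. Zhao and W. Chen. Stochastic one-sided full-information bandit. *ECML PKDD*, 2019.
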